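# Short Convergence Proofs for Heterogeneous Federated Edge Intelligence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-sensitive federated learning (TS-FL), introduced by Xiao et al., selects edge servers and training parameters by minimizing a bound on the time needed to reach a given accuracy. It rests on convergence theorems for synchronous and asynchronous coordination with server dropping, whose proofs import the analysis of federated averaging by Li et al. We prove these theorems from first principles, with the same learning rates and smaller constants. For synchronous coordination, two chains of inequalities reduce the problem to the textbook recursion for stochastic gradient descent. They use no virtual sequence, variance estimate, heterogeneity constant, or smoothness, and they replace the term $8e^2G^2$ by $(4e-3)G^2$, where $e$ is the number of local steps and $G^2$ bounds the second moment of the gradients. For asynchronous coordination, a count of missing updates and one inner-product estimate give a recursion of the same form.

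## 1 Introduction

In federated edge intelligence (FEI), edge servers with different data and different speeds train one shared model. A coordinator that waits for all of them is held back by the slowest. It can drop the slow servers, which biases the model, or answer each server immediately, which makes the updates stale. Choosing between these options requires a bound on the error that each one causes.

Xiao et al. [1] give three such bounds. Their Theorem 1 treats synchronous coordination with server dropping, Theorem 2 treats asynchronous coordination, and Theorem 3 combines asynchrony with dropping. The central estimate is quoted from Li et al. [2]. That estimate follows a virtual average of the local models and splits its step into mean and noise. It then converts squared gradients into function gaps and rearranges those gaps around a heterogeneity constant.

In this paper, we show that most of this work can be omitted. All three bounds already contain a term of order $G^2/T$, so the squared gradient step can be bounded directly. Under synchronous coordination, the virtual average is unnecessary too. Averaging cannot increase the mean squared distance of the local models to the optimum, and the last broadcast model is a common point at which all local losses can be compared.

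We make two contributions.

1. **A direct proof for synchronous coordination.** We apply the ordinary stochastic gradient descent (SGD) inequality at each server and add the results. This proves [1, Theorem 1], with linear instead of quadratic dependence on the number of local steps.
2. **A short proof for asynchronous coordination.** We prove [1, Theorems 2 and 3] without a variance lemma, a heterogeneity constant, or independence between servers. The bound holds for the virtual sequence analyzed in [1] and for the models that are actually produced.

Section 2 discusses earlier proofs, and Section 3 gives the model and the bounds to be proved. Sections 4 and 5 treat the two forms of coordination, and Section 6 concludes. The proofs are in the appendices and quote no earlier convergence result.

## 2 Related Work

**Synchronous Local SGD:** Stich [3] organized the analysis around a virtual sequence, with separate lemmas for one-step progress, variance, and local deviation. Li et al. [2] extended this scheme to non-i.i.d. data. Khaled et al. [4] gave a cleaner one-step estimate, based on a three-point inequality that we reuse in the asynchronous case. Qu et al. [5] removed the heterogeneity constant under the assumptions of [2], while keeping the three lemmas. The analyses in [3] and [5] also establish a linear speedup in the number of servers, which neither the bounds of [1] nor ours provide.

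**Asynchronous Coordination:** Virtual sequences come from the perturbed iterate analysis of Mania et al. [6]. We also take from [6] the idea of applying unbiasedness only at the point where a gradient was evaluated. Our Lemma 2 is a version of the deviation bounds in [3] and [1]. Related models are studied in [7], with arbitrary communication times, and in [8], with stale gradients but no local steps.

**Subgradient Methods:** Our synchronous proof combines two older ideas. Comparing each step of a cycle with the start of that cycle comes from the incremental method of Nedić and Bertsekas [9]. Summing the agents' squared distances to the optimum is standard for distributed subgradient methods [10]. Rahimi and Kalogerias [11] also sum a per-client estimate over a round, and obtain an $O(1/\sqrt T)$ rate for projected federated averaging with convex losses. Our observation is that these elementary tools already give the last-iterate bound of [1], with room to spare.

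**Table 1.** Ingredients of the convergence proofs.

| Ingredient | [1], via [2] | [3], [5] | Section 4 | Section 5 |
|---|---|---|---|---|
| Heterogeneity constant | yes | no | no | no |
| Variance lemma, independent servers | yes | yes | no | no |
| Squared gradients bounded by function gaps | yes | yes | no | no |
| Virtual sequence and deviation from it | yes | yes | no | yes |
| Smoothness in the recursion | yes | yes | no | yes |

## 3 System Model

### 3.1 FEI Model

Each server $k\in\mathcal K$ has a loss $F_k:\mathbb R^d\to\mathbb R$ and a weight $p_k\ge0$, and the weights sum to one. The objective $F=\sum_{k\in\mathcal K}p_kF_k$ has minimizer $w^*_{\mathcal K}$ and minimum $F^*$.

Only a subset $\mathcal M$ of positive total weight takes part in training. Put
$$
q_k=\frac{p_k}{\sum_{h\in\mathcal M}p_h},\qquad F_{\mathcal M}=\sum_{k\in\mathcal M}q_kF_k,\qquad w^*=\arg\min F_{\mathcal M}.
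$$
From now on, sums over servers run over $\mathcal M$. For a random vector $z$, we write $|z|=(\mathbb E\|z\|^2)^{1/2}$ for its $L^2$ norm.

All servers start at $w_{k,0}=w_0$, with $\Delta_0=|w_0-w^*|^2<\infty$. Server $k$ has a set $\mathcal I^k$ of coordination indices, which contains $0$ and has gaps at most $e_k$. It computes a mini-batch gradient $g_{k,t}$ at $w_{k,t}$ and sets
$$
w_{k,t+1}=\begin{cases}w_{k,t}-\eta_tg_{k,t},&t+1\notin\mathcal I^k,\\ v_{k,t+1},&t+1\in\mathcal I^k,\end{cases}\tag{1}
$$
where $v_{k,t+1}$ is the coordinator's reply. The trained model is $\hat w_T=\sum_kq_kw_{k,T}$.

Under *synchronous coordination*, all servers share one fixed set of coordination indices, $e_k=e$, and
$$
v_{k,t+1}=\sum_hq_h(w_{h,t}-\eta_tg_{h,t}).\tag{2}
$$

Under *asynchronous coordination*, let $\Lambda^h_{k,s}$ be the number of steps of server $h$ that the coordinator holds when it answers the upload of server $k$ at index $s$. Then
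$$
v_{k,s}=w_0-\sum_hq_h\sum_{0\le j<\Lambda^h_{k,s}}\eta_jg_{h,j},\tag{3}
$$
with $\Lambda^h_{k,0}=0$. The staleness condition of [1] is $\max_h\Lambda^h_{k,s}-\min_h\Lambda^h_{k,s}\le\tau$, for an integer $\tau\ge0$. Since $\Lambda^k_{k,s}=s$, it implies
$$
s-\tau\le\Lambda^h_{k,s}\le s+\tau.\tag{4}
$$

**Assumption 1.** There are constants $0<\mu\le L$ such that, for all $k\in\mathcal K$ and all $u,w$,
$$
\frac\mu2\|u-w\|^2\le F_k(u)-F_k(w)-\langle\nabla F_k(w),u-w\rangle\le\frac L2\|u-w\|^2.\tag{5}
$$

**Assumption 2.** Every computed gradient satisfies $\mathbb E[g_{k,t}\mid w_{k,t}]=\nabla F_k(w_{k,t})$ and $|g_{k,t}|\le G$.

The sampling assumptions of [1] imply Assumption 2, because averaging a mini-batch preserves a second-moment bound. As in [2], we impose that bound only at the iterates. A bound on all of $\mathbb R^d$ would contradict strong convexity, as noted in [4].

The noise $\xi_{k,t}=g_{k,t}-\nabla F_k(w_{k,t})$ is orthogonal in $L^2$ to every square-integrable function of $w_{k,t}$. Hence
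$$
\mathbb E\langle\xi_{k,t},w_{k,t}-w^*\rangle=0,\qquad |\nabla F_k(w_{k,t})|^2+|\xi_{k,t}|^2\le G^2.\tag{6}
$$

The learning rate is $\eta_t=2/(\mu(\gamma+t))$. If $j\ge\max\{0,t-\gamma\}$, then $\gamma+t\le2(\gamma+j)$, and so
$$
\eta_j\le2\eta_t.\tag{7}
$$

### 3.2 Problem Formulation

Let $\kappa=L/\mu$ and $H=\max_ke_k$. Let $n_k$ be the batch size of server $k$, and let $\sigma_k^2$ bound the variance of one sampled gradient. Define
$$
V=\sum_k\frac{q_k^2\sigma_k^2}{n_k},\qquad \Gamma=\sum_kq_k\bigl(F_k(w^*)-\min F_k\bigr),\qquad D=\|w^*-w^*_{\mathcal K}\|^2,
$$
$$
B=V+6L\Gamma+48G^2\Bigl(2\tau^2+\sum_kq_ke_k^2\Bigr).
$$
All we will use about $V$ and $\Gamma$ is that they are nonnegative. The bounds to be proved are the following.

*Theorem 1 of [1].* Under synchronous coordination with $\gamma=\max\{8\kappa,e\}$,
$$
\mathbb EF(\hat w_T)-F^*\le\frac{4\kappa}{\mu(\gamma+T)}\Bigl(V+8e^2G^2+6L\Gamma+\frac{\mu^2(\gamma+1)}4\Delta_0\Bigr)+LD.\tag{8}
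$$

*Theorem 2 of [1].* Under asynchronous coordination with $\gamma=\max\{8\kappa,\tau+H\}$ and $\mathcal M=\mathcal K$,
$$
\mathbb EF(\hat w_T)-F^*\le\frac{\kappa}{\gamma+T}\Bigl(\frac{2B}\mu+\frac{\mu\gamma}2\Delta_0\Bigr).\tag{9}
$$

*Theorem 3 of [1].* Under asynchronous coordination with the same $\gamma$ and any $\mathcal M$,
$$
\mathbb EF(\hat w_T)-F^*\le\frac{4\kappa}{\mu(\gamma+T)}\Bigl(B+\frac{\mu^2\gamma}4\Delta_0\Bigr)+LD.\tag{10}
$$

**Remark 1.** We have corrected sign and index misprints in (2), (3), and (5), and we read the notation of [1] as its proofs require. Its Appendices A and E identify $D^*_{\mathcal M}(\boldsymbol w)$ with $D$. Its use of [2] requires weights that sum to one on $\mathcal M$, and requires $F_k^*=\min F_k$. Our Appendix E shows that the bounds can fail without either of these last two conventions.

It is enough to bound distances to $w^*$. Indeed, (5) and $\nabla F(w^*_{\mathcal K})=0$ give
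$$
F(w)-F^*\le\frac L2\|w-w^*_{\mathcal K}\|^2\le L\|w-w^*\|^2+LD.\tag{11}
$$
We state the distance bounds in terms of
$$
U_T(R)=\frac{\gamma\Delta_0+4R/\mu^2}{\gamma+T}.
$$
The right side of (8) is at least $L\,U_T(8e^2G^2)+LD$. The right sides of (9) and (10) equal $\frac L2U_T(B)$ and $L\,U_T(B)+LD$, respectively. The function $U_T$ arises from the classical induction for SGD; see, for example, [12].

**Lemma 1.** *Let $\gamma\ge2$ and $R\ge0$. If $a_0=\Delta_0$ and $a_{t+1}\le(1-\mu\eta_t)a_t+\eta_t^2R$ for $0\le t<T$, then $a_T\le U_T(R)$.*

The proof is in Appendix A.

## 4 TS-FL with Synchronous Coordination

We measure progress by the local models themselves, through
$$
\Phi_t=\sum_kq_k|w_{k,t}-w^*|^2.
$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, coordination is synchronous, and $\gamma\ge\max\{2,e\}$. Then, for every $T$,*
$$
|\hat w_T-w^*|^2\le\Phi_T\le U_T\bigl((4e-3)G^2\bigr).\tag{12}
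$$
*Consequently,*
$$
\mathbb EF(\hat w_T)-F^*\le\frac{4\kappa}{\mu(\gamma+T)}\Bigl((4e-3)G^2+\frac{\mu^2\gamma}4\Delta_0\Bigr)+LD.\tag{13}
$$

The proof is in Appendix B.

Since $4e-3\le8e^2$, (13) implies (8). Smoothness enters only through (11), so the distance bound (12) does not depend on $L$. For $e=1$, it is the usual bound for SGD on a single machine.

The linear dependence on $e$ matters when the bound is used to choose parameters. After $N$ rounds of $e$ steps, the $G^2$ term in (13) is at most $16\kappa G^2/(\mu N)$, whatever the value of $e$. The corresponding term in (8) grows linearly with $e$.

## 5 TS-FL with Asynchronous Coordination

### 5.1 Bounding the Staleness Effect

The reply (3) is not an average of the current local models, and the servers need not share a model at any index after $0$. As in [1] and [3], we therefore use the virtual sequence
$$
\bar w_0=w_0,\qquad \bar w_{t+1}=\bar w_t-\eta_t\sum_kq_kg_{k,t}.\tag{14}
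$$
Write $c_k=e_k+\tau$. Counting the updates by which a local model differs from $\bar w_t$ gives the following bound.

**Lemma 2.** *Suppose Assumption 2 and (4) hold, and $\gamma\ge\tau+H$. Then*
$$
|\bar w_t-w_{k,t}|\le4(c_k-1)\eta_tG.
$$

The proof is in Appendix C.

**Theorem 2.** *Suppose Assumptions 1 and 2 and (4) hold, and $\gamma\ge\max\{8\kappa,\tau+H\}$. Put $R=4G^2\sum_kq_kc_k^2$. Then, for every $T$,*
$$
|\bar w_T-w^*|^2\le U_T(R),\qquad |\hat w_T-w^*|^2\le U_T(4R).\tag{15}
$$
*If $T\in\mathcal I^k$, the second bound also holds with the coordinator's model $v_{k,T}$ in place of $\hat w_T$.*

The proof is in Appendix D.

The first bound is the counterpart of the argument in [1], which estimates $\bar w_T$ and identifies it with the trained model. The two can differ. For example, take two equally weighted servers that each upload after one step, server 1 first. Then $\hat w_1-\bar w_1=\eta_0g_{2,0}/4$. The second bound accounts for this difference.

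The theorem also allows $\bar w_t$ to depend on $g_{k,t}$. This happens when a slow server receives that gradient before taking one of its own steps $j<t$.

### 5.2 Server Dropping

**Corollary 1.** *The bounds (9) and (10) hold. They remain true with $\hat w_T$ replaced by $\bar w_T$, or by $v_{k,T}$ when $T\in\mathcal I^k$.*

*Proof.* We have $4R\le32G^2\bigl(\tau^2+\sum_kq_ke_k^2\bigr)\le B$. By Theorem 2, each of these models has mean squared distance at most $U_T(B)$ from $w^*$. When $\mathcal M=\mathcal K$, the first inequality in (11) gives (9). For general $\mathcal M$, the full chain (11) gives (10). ∎

## 6 Conclusion

The three convergence bounds of TS-FL reduce to the ordinary SGD recursion. Under synchronous coordination, the reduction compares each local model with the last broadcast model, and the resulting bound is linear in the number of local steps. Under asynchronous coordination, it compares each local model with the virtual sequence. Neither reduction needs an estimate of the variance or of the data heterogeneity.

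## Appendix A: Proof of Lemma 1

Let $A=\gamma\Delta_0+4R/\mu^2$, so that $a_0\le A/\gamma$. If $a_t\le A/n$, where $n=\gamma+t\ge2$, then
$$
a_{t+1}\le\Bigl(1-\frac2n\Bigr)\frac An+\frac A{n^2}=\frac{(n-1)A}{n^2}\le\frac A{n+1}.\qquad∎
$$

## Appendix B: Proof of Theorem 1

By convexity of the squared norm, the averaging in (2) cannot increase the weighted sum of squared distances to $w^*$. So, whether or not $t+1$ is a coordination index,
$$
\begin{aligned}
\Phi_{t+1}&\le\sum_kq_k|w_{k,t}-\eta_tg_{k,t}-w^*|^2\\
&\le\Phi_t-2\eta_t\sum_kq_k\,\mathbb E\langle\nabla F_k(w_{k,t}),w_{k,t}-w^*\rangle+\eta_t^2G^2\\
&\le(1-\mu\eta_t)\Phi_t+2\eta_t\sum_kq_k\,\mathbb E\bigl[F_k(w^*)-F_k(w_{k,t})\bigr]+\eta_t^2G^2.
\end{aligned}
$$
The second line uses Assumption 2, and the third uses strong convexity.

Let $s\le t$ be the last coordination index, so that $t-s\le e-1$. At that index all servers hold the same model $v=w_{k,s}$. Hence $|\nabla F_k(v)|\le G$ for every $k$, by (6). Since $w^*$ minimizes $\sum_kq_kF_k$,
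$$
\begin{aligned}
\sum_kq_k\,\mathbb E\bigl[F_k(w^*)-F_k(w_{k,t})\bigr]
&\le\sum_kq_k\,\mathbb E\bigl[F_k(v)-F_k(w_{k,t})\bigr]\\
&\le\sum_kq_k\,\mathbb E\Bigl\langle\nabla F_k(v),\sum_{j=s}^{t-1}\eta_jg_{k,j}\Bigr\rangle\\
&\le2(e-1)\eta_tG^2.
\end{aligned}
$$
Here the second line uses convexity at $v$, and the third uses Cauchy–Schwarz and (7).

Thus $\Phi_{t+1}\le(1-\mu\eta_t)\Phi_t+(4e-3)\eta_t^2G^2$. Lemma 1 and Jensen's inequality give (12), and (11) then gives (13). ∎

## Appendix C: Proof of Lemma 2

Let $s\le t$ be the last coordination index of server $k$, so that $s>t-e_k$. The model $w_{k,t}$ differs from $v_{k,s}$ by that server's own steps $s\le j<t$. By (3) and (14), $v_{k,s}$ differs from $\bar w_t$ by the steps of each server $h$ that lie between $\Lambda^h_{k,s}$ and $t$, weighted by $q_h$. By (4), $t-c_k<\Lambda^h_{k,s}\le t+\tau$. Therefore
$$
\|\bar w_t-w_{k,t}\|\le\sum_{t-e_k<j<t}\eta_j\|g_{k,j}\|+\sum_{t-c_k<j<t+\tau}\eta_j\sum_hq_h\|g_{h,j}\|,
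$$
where terms with $j<0$ and gradients that are never computed are omitted.

The two sums over $j$ have at most $(e_k-1)+(c_k+\tau-1)=2(c_k-1)$ terms in total. Since $c_k\le\gamma$, (7) shows that each term has $L^2$ norm at most $2\eta_tG$. The triangle inequality gives the lemma. ∎

## Appendix D: Proof of Theorem 2

*The virtual sequence.* Put $\Delta_t=|\bar w_t-w^*|^2$. Fix $t$ and write $d_k=|\bar w_t-w_{k,t}|$. Apply (5) at $w=w_{k,t}$, using the upper bound for $u=\bar w_t$ and the lower bound for $u=w^*$. Subtracting gives the three-point inequality
$$
\langle\nabla F_k(w_{k,t}),\bar w_t-w^*\rangle\ge F_k(\bar w_t)-F_k(w^*)-\frac L2\|\bar w_t-w_{k,t}\|^2.
$$
For the noise, (6) gives
$$
\mathbb E\langle\xi_{k,t},\bar w_t-w^*\rangle=\mathbb E\langle\xi_{k,t},\bar w_t-w_{k,t}\rangle\ge-Gd_k.
$$
Strong convexity gives $\sum_kq_k\,\mathbb E[F_k(\bar w_t)-F_k(w^*)]\ge\frac\mu2\Delta_t$. Now expand $\Delta_{t+1}$ using (14), insert these three estimates, and use $|\sum_kq_kg_{k,t}|\le G$:
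$$
\Delta_{t+1}\le(1-\mu\eta_t)\Delta_t+\sum_kq_k\bigl(\eta_t^2G^2+2\eta_tGd_k+L\eta_td_k^2\bigr).
$$
Since $\gamma\ge8\kappa$, we have $L\eta_t\le1/4$. By Lemma 2, the last bracket is at most
$$
\eta_t^2G^2\bigl(1+8(c_k-1)+4(c_k-1)^2\bigr)=\eta_t^2G^2(4c_k^2-3).
$$
Lemma 1 now gives $\Delta_T\le U_T(R)$.

*The actual models.* Put $\rho=\sqrt R/\mu$, and note that $\gamma\ge8$ and $R\ge4G^2$. Strong convexity and (6) give $\mu|w_0-w^*|\le|\nabla F_{\mathcal M}(w_0)|\le G$. Hence $\Delta_T\le U_T(R)\le\Delta_0+\rho^2/2\le\rho^2$. By Lemma 2 and Cauchy–Schwarz,
$$
\delta:=|\hat w_T-\bar w_T|\le4\eta_TG\sum_kq_kc_k\le2\eta_T\sqrt R=\frac{4\rho}{\gamma+T}\le\rho.
$$
It follows that
$$
|\hat w_T-w^*|^2\le\bigl(\sqrt{\Delta_T}+\delta\bigr)^2\le\Delta_T+3\rho\delta\le U_T(R)+\frac{12\rho^2}{\gamma+T}=U_T(4R).
$$

If $T\in\mathcal I^k$, then $v_{k,T}-\bar w_T$ involves only the indices $T-\tau\le j<T+\tau$. So $|v_{k,T}-\bar w_T|\le4\tau\eta_TG\le2\eta_T\sqrt R$, and the same calculation applies. ∎

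## Appendix E: The Conventions in Remark 1

These examples are not used in the proofs. Both have $d=1$, exact gradients, $w_0=0$, $e=1$, and $\tau=0$.

*The weights must be normalized.* Take $F_k(w)=(w-1)^2/2$ for all $k$, so that $D=0$. Use the weights $p_k$ in (2) and (3), and suppose $P=\sum_{k\in\mathcal M}p_k<1/4$. Under (2), the models stay in $[0,P]$. Under (3), the coordinator's model satisfies $1-w_{t+1}=(1-P\eta_t)(1-w_t)$, so its loss is of order $T^{-4P}$. In both cases $G=1$ is valid, but no $O(1/T)$ bound holds.

*The symbol $F_k^*$ must mean $\min F_k$.* Section 4.2.1 of [1] writes $F_k^*$ for $F_k(w^*_{\mathcal K})$. Take $F_1(w)=w^2/2$ and $F_2(w)=(w-2)^2/2$ with equal weights, and let $\mathcal M=\{1\}$. The model stays at $0$, so the left side of (8) is $1/2$. With that reading of $F_k^*$, we would have $\Gamma=-1/2$. Here $\mu=1$, and any $L\ge1$ is admissible. At $T=1$, the right side of (8) would be
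$$
\frac{4L}{8L+1}(8G^2-3L)+L,
$$
which is negative for any fixed $G$ once $L$ is large enough.
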